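# Density of States of Wishart Spin Chains at Superpolynomial Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the eigenvalues of a single sample of a chain of $N$ quantum spins with independent Wishart nearest-neighbor terms. For large $N$ and with high probability, an explicit saddle-point integral gives the count in every window of width at least $N^{-c\log\log N}$, up to relative error $N^{-c\log\log N}$. The windows must stay a fixed multiple of $N$ away from the spectral edges, and that multiple can be arbitrarily small. In this range a deterministic classical algorithm reaches any inverse-polynomial resolution and relative error in polynomial time. For worst-case chains this task is QMA-hard. The same results hold for every chain with bounded nearest-neighbor terms after adding full-rank complex Wishart noise of any fixed strength. The proof relies on rare large terms and does not cover Gaussian or bounded disorder.

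## I. A match on every polynomial scale (for a single sample).

Movassagh and Edelman [1] argued that the density of states (DOS) of a spin chain with generic terms should be cheap to describe, tails included, even though the general problem is intractable. Their method, isotropic entanglement, matches four moments of the ensemble average, and numerical evidence supports it beyond that. We prove their thesis for their main ensemble, with a different formula and one sample at a time.

We start with that ensemble. Put an independent Wishart matrix on each bond of a chain of $N$ spins of fixed dimension $d$. Fix $\theta>0$, and consider energies at distance at least $\theta N$ from both ends of the spectrum. Let $\eta=N^{-c\log\log N}$, with $c>0$ small. For large $N$, the following hold with high probability.

- *Resolution:* every window of width at least $\eta$ contains the number of eigenvalues predicted by Eq. (2), up to relative error $\eta$.
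- *Shape:* to leading order the density is $e^{S}/\sqrt{2\pi\sigma^2}$. Here $S$ and $\sigma^2$ are the entropy and energy variance of the Gibbs state of that energy.
- *Cost:* inverse-polynomial resolution and relative error require only the spectra of subchains of $O(\log N)$ sites.
- *States:* the microcanonical state of every window of width between $\eta$ and $1$ is locally close to the Gibbs state.

*Time scales: short, polynomial and superpolynomial.—* To resolve a window of width $\eta$, one must show that $\operatorname{Tr}e^{-(\beta+it)H}$ has no revivals up to times beyond $1/\eta$. Locality alone stops helping at $t\sim N$, when the light cone covers the chain.

We use the rare bonds that have one eigenvalue of size $h\sim\log N$. There are almost $N$ of them, on a logarithmic scale. In one dimension each carries a two-valued quantity that is conserved for a time $e^{ch\log h}$, which exceeds every power of $N$. These quantities have independent random frequencies, and they dephase the trace whatever the rest of the chain does.

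## II. Earlier work and problem formulation.

Counting the eigenvalues of a local Hamiltonian in a window is #BQP-complete [2]. On a line, even approximate counting in the middle of the spectrum is QMA-hard.

To see this, take a QMA-hard family of nearest-neighbor chains of fixed local dimension [3], rescaled so that $0\le H'\le 1/2$. The ground energy is promised to be at most $a$ or at least $b$, where $b-a\ge1/\mathrm{poly}(N)$. Add to each site a decoupled qubit with energies $0$ and $1$. Then the window $\lfloor N/2\rfloor+[0,(a+b)/2]$ contains an eigenvalue exactly in the first case.

On coarse scales much is known. The DOS is asymptotically Gaussian [4], and Berry–Esseen bounds [5] resolve windows that are large compared with a local term. Equivalence of ensembles is known for such windows, and for thinner shells at specially chosen energies [5, 6]. Partition functions of chains can be computed efficiently [7]. General counting algorithms allow an uncertainty at the window edges [8], and the polynomial-time lattice algorithm of [9] has inverse-polylogarithmic resolution.

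On finer scales, Benigni and Cipolloni [10] proved a local law for the SYK model, down to almost $N^{-1/2}$ times the bulk width. Exponentially small windows are accessible for classical spin glasses [11], whose energies are explicit linear functions of the couplings. We know of no earlier local law reaching every inverse power of $N$ for a quantum chain with generic noncommuting terms.

Several ingredients of our proof have a history. Bounding a characteristic function through a sparse set of spins is the classical approach of Dobrushin and Tirozzi [12]. Averaging over single couplings goes back to Wegner [13]. The long lifetime of a strong impurity is a form of prethermalization [14, 15], and its extra logarithm in one dimension reflects slow operator growth [16]. The new step, in Sec. V, turns these lifetimes into a bound on the trace for a single sample at finite temperature.

Fix $d\ge2$ and let

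$$H=\sum_{l=1}^{N-1}H_l, \tag{1}$$

where the $H_l$ are independent random Hermitian matrices on sites $l,l+1$. They need not be identically distributed. Write $Z(z)=\operatorname{Tr}e^{-zH}$, and let $\langle\cdot\rangle_\beta$ be the Gibbs average. Let $\mathcal N(I)$ be the number of eigenvalues in $I$, with multiplicity.

Fix a largest inverse temperature $B>0$. The *thermal range* is

$$\mathcal E=\big[\langle H\rangle_{B},\langle H\rangle_{-B}\big].$$

Call a bond *weak* if $H_l$ is within $1/(40B)$ of a real multiple of the identity, in operator norm. Call the ensemble *admissible* for $B$ if the following hold with a constant $K\ge1$ independent of $l$ and $N$.

- **(A1)** $\mathbb E\exp(\|H_l\|^{1/K}/K)\le2$.
- **(A2)** Each bond is weak with probability at least $1/K$.
- **(A3)** For every $h\ge K$, the law of $H_l$ is a mixture in which a component of the form $sP+R$ has weight at least $e^{-Kh}$. Here $P\ne0,1$ is an orthogonal projection, $\|R\|\le K$, and $s$ is uniform on $[h,h+1]$ and independent of the random pair $(P,R)$.

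Thus the tails are at least exponential and at most stretched exponential. Section VII shows that Wishart chains are admissible for every $B$.

The Gibbs entropy is at most $N\log d$, so $\langle H\rangle_B\le\lambda_{\min}+N\log d/B$, and likewise at the upper edge. Taking $B=\log d/\theta$ therefore covers the energies of Sec. I.

## III. The local law.

Fix $0<\kappa\le1/20$ and put $t_0=N^{-1/2+2\kappa}$. Constants $c,C>0$ depend only on $d,B,K,\kappa$, and $N$ is large in terms of these.

For $E\in\mathcal E$, let $\beta=\beta(E)$ solve $\langle H\rangle_\beta=E$. Our approximation to the DOS is

$$\rho(E)=\frac1{2\pi}\int_{-t_0}^{t_0}e^{(\beta+it)E}\,Z(\beta+it)\,dt. \tag{2}$$

**(The Local Law Theorem)** *For an admissible ensemble there is $c>0$ such that the following holds with probability at least $1-\eta$, where $\eta=N^{-c\log\log N}$. For every interval $I\subset\mathcal E$ with $|I|\ge\eta$,*

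$$\Big|\mathcal N(I)-\int_I\rho\Big|\le\eta\int_I\rho. \tag{3}$$

*Moreover, uniformly for $E\in\mathcal E$,*

$$\rho(E)=\big(1+O(N^{-1/2+7\kappa})\big)\frac{e^{\beta E}Z(\beta)}{\sqrt{2\pi\sigma^2}},\qquad \sigma^2=\langle (H-E)^2\rangle_\beta. \tag{4}$$

Equation (2) keeps only very short times. The next theorem justifies dropping the others.

**(The Form Factor Theorem)** *For an admissible ensemble there is $c>0$ such that the following holds with probability at least $1-1/T$, where $T=N^{c\log\log N}$. For all $|\beta|\le B$, all $t_0\le|t|\le T$, and every operator $O$ on at most $\log N$ consecutive sites,*

$$\big|\operatorname{Tr}\big(Oe^{-(\beta+it)H}\big)\big|\le T^{-2}\,\|O\|\,Z(\beta). \tag{5}$$

To evaluate Eq. (2), let $Z_{a,b}$ be the partition function of the subchain on sites $a,\dots,b$. We use the familiar linked-cluster approximation

$$Z^{(w)}=Z_{1,w+1}\prod_{b=w+2}^{N}\frac{Z_{b-w,b}}{Z_{b-w,b-1}}. \tag{6}$$

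At $w=1$ this is the classical approximation of [1], and at $w=N-1$ it is exact. We show that $w=O(\log N)$ is enough.

**(The Counting Theorem)** *Fix an admissible ensemble and $k\ge1$. There is a deterministic classical algorithm, with running time polynomial in $N$, that takes the local terms and an interval $I$ as input and has the following property. For large $N$, with probability at least $1-N^{-k}$ over $H$, it returns $\mathcal N(I)$ to relative error $N^{-k}$ for every $I\subset\mathcal E$ with $|I|\ge N^{-k}$.*

## IV. Weak bonds and strong bonds.

Write $X=\operatorname{Re}X+i\operatorname{Im}X$ with both parts Hermitian. We use three standard facts.

First, a Hermitian perturbation $Y$ of a Hermitian $X$ changes $\log\operatorname{Tr}e^X$ by at most $\|Y\|$.

Second, $\|e^X\|_p\le\|e^{\operatorname{Re}X}\|_p$ for all Schatten norms [17, Theorem IX.3.1]. With Hölder's inequality this gives, for arbitrary matrices $X$ and $V_j$,

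$$\Big\|\sum_{S'\subset S}(-1)^{|S\setminus S'|}e^{X+\sum_{j\in S'}V_j}\Big\|_1\le\operatorname{Tr}e^{\operatorname{Re}X}\prod_{j\in S}\big(e^{\|V_j\|}-1\big). \tag{7}$$

Indeed, the alternating sum keeps exactly those terms of the Dyson series in which every $V_j$ occurs.

Third, suppose $u$ is analytic on a disc of radius $R$ about $0$, with $u(0)=0$ and $\operatorname{Re}u\le M$. Then its $n$th Taylor coefficient has modulus at most $2MR^{-n}$ (Borel–Carathéodory).

Weak bonds are handled by a polymer expansion.

**(The Cutting Lemma)** *Divide a chain into consecutive blocks of sites, and let $X=\sum_jX_j+\sum_{j\ge2}V_j$. Suppose $X_j$ acts on block $j$ with $\|\operatorname{Im}X_j\|\le1/20$. Suppose the link $V_j$ acts on the bond between blocks $j-1$ and $j$, with $\|V_j\|\le1/20$. Put $\zeta_j=\operatorname{Tr}e^{X_j}$, the trace being over block $j$. Then*

$$\operatorname{Tr}e^X=\prod_j\zeta_jr_j\ne0,$$

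*and the following hold.*

1. *$|\zeta_j/\operatorname{Tr}e^{\operatorname{Re}X_j}-1|\le1/19$ and $|r_j-1|\le1/5$.*
2. *The factor $r_j$ depends only on the first $j$ blocks and the links among them. If two chains agree on $n$ consecutive blocks and the links among them, their factors $r$ at the last of these blocks differ by at most $2^{-n}$.*
3. *Changing $k$ of the $X_j$, each by at most $1$ in norm and within the hypothesis, changes $\log|\operatorname{Tr}e^X|$ by at most $4k$.*

*Proof.* The bound on $\zeta_j$ follows from Eq. (7), since $e^{1/20}-1<1/19$.

By inclusion–exclusion, $\operatorname{Tr}e^X$ is the sum over sets $S$ of links of the traces of the alternating sums in Eq. (7). Each trace factors over the groups of blocks joined by $S$. Let $\omega_{j,k}$ be the factor of the group $j-k,\dots,j$, divided by $\zeta_{j-k}\cdots\zeta_j$. Then $\omega_{j,0}=1$, and for $k\ge1$,

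$$|\omega_{j,k}|\le19^{-k}(19/18)^{k+1}\le10^{-k}.$$

Let $\Xi_j$ be the trace for the first $j$ blocks divided by $\zeta_1\cdots\zeta_j$, with $\Xi_0=1$. Splitting off the last group gives $\Xi_j=\sum_{k=0}^{j-1}\omega_{j,k}\Xi_{j-k-1}$. So $r_j=\Xi_j/\Xi_{j-1}$ satisfies

$$r_j=1+\sum_{k=1}^{j-1}\frac{\omega_{j,k}}{r_{j-1}\cdots r_{j-k}}.$$

By induction, $|r_j-1|\le\sum_{k\ge1}8^{-k}<1/5$. This proves part 1, and also part 2 for $n\le1$.

For $n\ge2$ the two chains have the same $\omega_{j,k}$ for $k<n$. By induction on $n$, the difference in part 2 is at most

$$\sum_{k=1}^{n-1}10^{-k}\Big(\frac54\Big)^{k+1}2^{k+1-n}+2\sum_{k\ge n}8^{-k}\le\Big(\frac56+\frac17\Big)2^{-n}<2^{-n}.$$

In part 3, the changes of the $r_j$ sum to at most $2k$, by part 2. They change the logarithm by at most $5k/2$. Each altered $\zeta_j$ contributes at most $1+\log(10/9)$. ∎

Let $L=\lceil(\log N)^{2K}\rceil$ and $\delta=L^{-3}$. Let $\mathcal G$ be the event that all $\|H_l\|\le L$ and that every $L$ consecutive bonds include a weak one. By (A1) and (A2),

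$$\mathbb P(\mathcal G^c)\le3Ne^{-(\log N)^2/K}. \tag{8}$$

On $\mathcal G$ we use the weak bonds as links, after factoring out their scalar parts. Each block has fewer than $L$ bonds. The Cutting Lemma then applies to $X=-zH$ on

$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[-B,B])\le\delta\},$$

so $Z$ has no zeros in $\Omega$.

A strong bond can be decoupled by a rotation that is almost invisible from outside its neighborhood.

**(The Strong Bond Lemma)** *There is an absolute constant $0<\alpha\le1/8$ with the following property. Let $\Lambda$ be a subchain of $2\ell+1$ bonds, $\ell\ge1$, and let $P$ be an orthogonal projection on its middle bond. Let $V$ be a sum of Hermitian terms of norm at most $J$, one on each bond of $\Lambda$. Suppose $h\ge16$ and $(2\ell+1)J\le\alpha h$. Then there are matrices $U(s)$ and $D(s)$ on $\Lambda$, analytic for $|s-h|\le2$, with*

$$U^{-1}(sP+V)U=sP+D,\qquad[D,P]=0,\qquad\|D'\|,\|D''\|\le1/8.$$

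*For $s\in[h,h+1]$, $U$ is unitary and $D$ is Hermitian. For these $s$, every operator $O$ on a bond joining $\Lambda$ to the rest of the chain satisfies*

$$\|[U,O]\|\le C(4J/h)^\ell\,\|O\|. \tag{9}$$

*Proof.* For $|s-h|\le h/4$ define the Riesz projection

$$\Pi(s)=\frac1{2\pi i}\oint_{|v-h|=h/2}(v-sP-V)^{-1}\,dv.$$

On the contour $\|(v-sP)^{-1}\|\le4/h$. Hence $\Pi$ is analytic, and $Y=\Pi-P$ has norm at most $16\alpha$. For small $\alpha$, take Kato's rotation [18, Secs. I.4.6 and I.6.8],

$$U=\big(1+Y(2P-1)\big)(1-Y^2)^{-1/2}.$$

It satisfies $UP=\Pi U$ and $\|U-1\|=O(\alpha)$, and it is unitary for real $s$. Therefore $D=U^{-1}(sP+V)U-sP$ commutes with $P$ and has norm $O(\alpha h)$. Cauchy's estimates on discs of radius $h/8$ give the bounds on $D'$ and $D''$ when $\alpha$ is small.

Now let $s\in[h,h+1]$ and $H_\Lambda=sP+V$. Number the bonds $-\ell,\dots,\ell$, with bond $k$ on sites $k,k+1$. Define

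$$\gamma_k=\sup\big\{\|\Pi O(1-\Pi)\|:\ \|O\|\le1,\ O\text{ acts on sites }>k\big\},$$

where sites to the right of $\Lambda$ are allowed.

On the range of $\Pi$ we have $H_\Lambda\ge(1-\alpha)h$. On its kernel, $H_\Lambda$ has norm at most $\alpha h$. Hence

$$(1-2\alpha)h\,\|\Pi O(1-\Pi)\|\le\|\Pi[H_\Lambda,O](1-\Pi)\|.$$

Take $1\le k\le\ell$ and $O$ as in the definition of $\gamma_k$. The commutator $[H_\Lambda,O]$ has two parts. The part from bond $k$ has norm at most $2J$ and acts on sites $>k-1$. The part from later bonds has norm at most $2\alpha h$ and still acts on sites $>k$. Thus

$$(1-2\alpha)h\,\gamma_k\le2J\gamma_{k-1}+2\alpha h\,\gamma_k,$$

which gives $\gamma_k\le(4J/h)\gamma_{k-1}$.

Since $\gamma_0\le1$, an operator $O$ on the right boundary bond satisfies $\|[\Pi,O]\|\le(4J/h)^\ell\|O\|$. Such an $O$ commutes with $P$, so Eq. (9) follows from the power series of $U$ in $Y$. The left boundary is symmetric. ∎

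## V. No revivals (proof of the Form Factor Theorem).

Fix $z=\beta+it$ with $|\beta|\le B$ and $|t|\ge t_0$. Fix an operator $O$ as in the theorem, with $\|O\|\le1$. We bound a second moment and then take a union bound.

*Step 1: finding strong bonds.—* Put

$$h=c_0\log N,\qquad J=(2K)^K,\qquad\ell=\lfloor\alpha h/(3J)\rfloor,$$

where $c_0>0$ is a small constant. By (A1), each term has norm at most $J$ with probability at least $1/2$.

Take every $4L$-th bond as a candidate, omitting those within $2L$ of an end of the chain or of the support of $O$. Sample each candidate from the mixture in (A3). Call it *active* if it comes from the component $sP+R$ and the $\ell+1$ terms on each side have norm at most $J$.

Candidates are active independently. For small $c_0$, each is active with probability at least

$$e^{-Kh}4^{-\ell-1}\ge N^{-\kappa/2}.$$

By Chernoff's bound there are $m\ge N^{1-\kappa}$ active bonds, except with probability at most $e^{-\sqrt N}$.

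Condition on everything except the strengths $s=(s_1,\dots,s_m)$ of the active bonds. Then $s$ is uniform on $[h,h+1]^m$, and we write $H=H(s)$ and $Z(\beta)=Z(\beta;s)$. An active bond is never weak and has norm below $L$. So whether $\mathcal G$ holds does not depend on $s$. In Steps 2–5 we assume that $\mathcal G$ holds and that $m\ge N^{1-\kappa}$.

*Step 2: conserved sectors.—* Apply the Strong Bond Lemma around each active bond. Let $H_{\rm out}$ be the sum of the terms on bonds outside these $m$ disjoint subchains. Set

$$\mathbb U=\prod_jU_j(s_j),\qquad\widetilde H(s)=H_{\rm out}+\sum_j\big(s_jP_j+D_j(s_j)\big).$$

By Eq. (9), there is $c_1>0$ such that, for $s\in[h,h+1]^m$,

$$\|\mathbb U^*H\mathbb U-\widetilde H\|\le CN(4J/h)^\ell\le\xi:=N^{-c_1\log\log N}.$$

The operator $O$ commutes with $\mathbb U$. Hence Eq. (7) gives

$$\big|\operatorname{Tr}(Oe^{-zH})-\operatorname{Tr}(Oe^{-z\widetilde H})\big|\le\big(e^{|z|\xi}-1\big)Z(\beta;s). \tag{10}$$

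The matrix $\widetilde H(s)$ commutes with every $P_j$, also for complex $s$. For $n\in\{0,1\}^m$, let $Q_n$ project onto the sector where $P_j=n_j$ for all $j$. Define

$$F_n(s)=\operatorname{Tr}\big(OQ_ne^{-z\widetilde H(s)}\big),\qquad F_n^\sharp(s)=\operatorname{Tr}\big(O^*Q_ne^{-\bar z\widetilde H(s)}\big).$$

Both are analytic in $s$, and they are complex conjugates for real $s$. Therefore

$$\mathbb E_s\left|\frac{\operatorname{Tr}(Oe^{-z\widetilde H})}{Z(\beta;s)}\right|^2=\sum_{n,n'}\int_{[h,h+1]^m}\frac{F_n(s)F^\sharp_{n'}(s)}{Z(\beta;s)^2}\,ds. \tag{11}$$

For real $x$ we write $p_n(x)=\operatorname{Tr}\big(Q_ne^{-\beta\widetilde H(x)}\big)/Z(\beta;x)$. These weights sum to at most $e^{B\xi}\le2$.

*Step 3: a contour for each pair of sectors.—* Fix $n,n'$, and let $|n-n'|$ be the number of places where they differ. Put

$$a_0=\min\big(1,\tfrac1{20B}\big),\qquad g(x)=(x-h)(h+1-x),$$

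and let $0<a\le a_0/2$. We move the integral in Eq. (11) to the contour

$$s_j=x_j+iy_j,\qquad y_j=-a\operatorname{sgn}(t)\,(n_j-n'_j)\,g(x_j),\qquad x_j\in[h,h+1].$$

The endpoints do not move. Each block of the Cutting Lemma contains at most one active bond, so $Z(\beta;s)\ne0$ whenever all $|\operatorname{Im}s_j|\le a_0$. Cauchy's theorem therefore applies, one variable at a time. The Jacobian has modulus at most $e^{a^2|n-n'|}$.

Consider the numerator. We have $D_j(x_j+iy_j)=D_j(x_j)+iy_jD_j'(x_j)$ up to an error of norm at most $y_j^2/16$, and $D_j'(x_j)$ is Hermitian. So on sector $n$,

$$\operatorname{Re}\big(-z\widetilde H(s)\big)\le-\beta\widetilde H(x)+\sum_j\big(ty_jn_j+\tfrac14|ty_j|+By_j^2\big).$$

The same holds for $\bar z$ on sector $n'$, with $-t$ in place of $t$. The contour was chosen so that $ty_j(n_j-n'_j)=-|ty_j|$. Using $\|e^X\|_1\le\operatorname{Tr}e^{\operatorname{Re}X}$ in each sector, we get

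$$|F_n(s)F^\sharp_{n'}(s)|\le Z(\beta;x)^2\,p_n(x)p_{n'}(x)\exp\sum_j\big(2By_j^2-\tfrac12|ty_j|\big).$$

For the denominator, consider

$$u(v)=\log\frac{Z(\beta;x+vy)}{Z(\beta;x)},\qquad|v|\le a_0/a.$$

By the Cutting Lemma, $u$ is analytic and $|\operatorname{Re}u|\le4|n-n'|$. Its Taylor coefficients are real, so the linear term does not contribute to $\operatorname{Re}u(i)$. Borel–Carathéodory bounds the remaining terms and gives

$$|Z(\beta;s)|\ge Z(\beta;x)\,e^{-Ca^2|n-n'|}.$$

Combining these bounds, the $(n,n')$ term of Eq. (11) has modulus at most

$$\int_{[h,h+1]^m}p_n(x)p_{n'}(x)\prod_{j:\,n_j\ne n'_j}e^{Ca^2-a|t|g(x_j)/2}\,dx. \tag{12}$$

The constant $C$ does not depend on $a$ or $t$.

*Step 4: a gain at each disagreement.—* Each partial derivative of $\log(p_np_{n'})$ has modulus at most $5B$. Fix all variables except $x_j$. Under the weight $p_np_{n'}$, the mean of $g(x_j)$ is then at least $e^{-5B}/6$.

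Put $\tau=\min(|t|,1)$. The weighted mean of the $j$th factor in Eq. (12) is at most

$$e^{Ca^2}\big(1-a\tau e^{-5B}/24\big)\le1-c\tau^2,$$

if we choose $a$ to be a small constant times $\tau$. Removing the factors one at a time bounds Eq. (12) by

$$(1-c\tau^2)^{|n-n'|}\int p_n(x)p_{n'}(x)\,dx. \tag{13}$$

*Step 5: disagreements are plentiful.—* The term $x_jP_j+D_j(x_j)$ has norm at most $2h$. The rest of $\widetilde H$ acts trivially on the two sites of $P_j$. So for small $c_0$, flipping $n_j$ changes $p_n(x)$ by a factor of at most

$$d^2e^{4Bh}\le N^\kappa/2.$$

Normalize the weights $p_n(x)$ to a probability measure. Given the other coordinates, each value of $n_j$ has conditional probability at least $N^{-\kappa}$. Hence, for every $x$ and $n'$,

$$\sum_np_n(x)(1-c\tau^2)^{|n-n'|}\le2\big(1-c\tau^2N^{-\kappa}\big)^m.$$

We have $\tau^2\ge N^{-1+4\kappa}$ and $m\ge N^{1-\kappa}$. Summing Eq. (13) shows that Eq. (11) is at most $4\exp(-cN^{2\kappa})$.

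*Step 6: uniformity.—* Let $T=\xi^{-1/10}$ and $f=\operatorname{Tr}(Oe^{-zH})/Z(\beta)$, so that $|f|\le1$ always. For $t_0\le|t|\le T$, the previous steps and Eq. (10) give

$$\mathbb E\big[1_{\mathcal G}|f|^2\big]\le8e^{-cN^{2\kappa}}+e^{-\sqrt N}+CT^2\xi^2\le C'T^{-18}.$$

By Markov's inequality, $\mathbb P(\mathcal G,\ |f|>T^{-3})\le CT^{-12}$.

Take a grid of spacing $T^{-4}$ in the allowed range of $(\beta,t)$. It has $O(T^9)$ points. Take a union bound over this grid and over the $N^{O(1)}$ matrix units on intervals of at most $\log N$ sites.

On $\mathcal G$, the function $f$ is $2NL$-Lipschitz in each of $\beta$ and $t$. Hence $|f|\le2T^{-3}$ throughout the range, for every matrix unit. Expanding a general $O$ in matrix units gives Eq. (5). Together with Eq. (8), this shows that $\mathcal G$ and Eq. (5) both hold with probability at least $1-1/T$. ∎

## VI. From the form factor to the count.

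We work on the event that $\mathcal G$ and Eq. (5) hold.

*Proof of the Local Law Theorem.* Fix $E\in\mathcal E$ and let $\beta=\beta(E)$. Let $\mu$ be the distribution of $H-E$ in the Gibbs state. Put

$$\chi(t)=\int e^{-itx}\,d\mu(x)=e^{itE}\frac{Z(\beta+it)}{Z(\beta)},\qquad q=\frac1{2\pi}\int_{-t_0}^{t_0}\chi(t)\,dt.$$

Then $\rho(E)=e^{\beta E}Z(\beta)\,q$.

On the disc $|z-\beta|\le\delta$, the function $\log[Z(z)/Z(\beta)]$ is analytic, with real part at most $\delta NL$. By Borel–Carathéodory, the cumulants $k_n$ of $\mu$ satisfy

$$\log\chi(t)=\sum_{n\ge2}\frac{k_n}{n!}(-it)^n,\qquad\frac{|k_n|}{n!}\le2NL\delta^{1-n}. \tag{14}$$

Hence, for $|t|\le t_0$,

$$\chi(t)=e^{-\sigma^2t^2/2}\big(1+O(N^{-1/2+7\kappa})\big).$$

Equation (5) with $O=1$ and $t=t_0$ now forces $e^{-\sigma^2t_0^2/2}\le2T^{-2}$. The Gaussian integral beyond $t_0$ is therefore negligible, which proves Eq. (4). We also obtain

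$$t_0^{-2}\le\sigma^2\le4NL^4,\qquad q\ge\frac1N,\qquad\frac1{2\pi}\int_{-t_0}^{t_0}|\chi|\le2q. \tag{15}$$

Let $\Delta=T^{-1/2}$. First take an interval $I\subset\mathcal E$ with $\Delta\le|I|\le2\Delta$, and any $E\in I$.

The Beurling–Selberg construction [19] gives continuous integrable functions $S_-\le1_{I-E}\le S_+$ with $\int|S_\pm-1_{I-E}|=2\pi/T$. Their transforms $\hat S_\pm(t)=\int S_\pm(x)e^{itx}dx$ vanish for $|t|\ge T$. It follows that $|\hat S_\pm|\le1$ everywhere, and that $\hat S_\pm(t)=|I|+O(1/T)$ for $|t|\le t_0$.

Using Eq. (5) for $t_0\le|t|\le T$, we get

$$\int S_\pm\,d\mu=\frac1{2\pi}\int_{-T}^{T}\hat S_\pm(t)\chi(t)\,dt=|I|\,q+O(1/T). \tag{16}$$

So $\mu(I-E)=|I|\,q\,(1+O(N\Delta))$. The Boltzmann weight varies by a factor $1+O(\Delta)$ on $I$, and therefore

$$\mathcal N(I)=|I|\,\rho(E)\,\big(1+O(N\Delta)\big).$$

Averaging over $E\in I$ replaces $|I|\rho(E)$ by $\int_I\rho$. Every longer interval in $\mathcal E$ is a disjoint union of intervals of this size. This proves Eq. (3) with $\eta=T^{-1/4}$. ∎

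*Proof of the Counting Theorem.* Let $w=\lceil A\log N\rceil$, where $A$ is a large constant depending on $k$. By Chernoff's bound, every $w$ consecutive bonds include at least $w/(2K)$ weak ones, except with probability at most $Ne^{-w/(8K)}$.

Let $z\in\Omega$ and apply the Cutting Lemma to $Z_{a,b}/Z_{a,b-1}$. If the last bond is weak, this ratio is the factor $\zeta r$ of the last block, times the scalar removed from that bond. Otherwise it is the quotient of the factors $\zeta r$ of the last blocks of the two chains.

Compare $a=1$ with $a=b-w$. The scalars and the factors $\zeta$ agree, and the factors $r$ differ by at most $2^{-w/(2K)}$. Multiplying over $b$ gives

$$Z^{(w)}(z)=Z(z)\big(1+O(N2^{-w/(2K)})\big),\qquad z\in\Omega.$$

Each factor in Eq. (6) comes from a matrix of size at most $d^{w+1}=N^{O(1)}$. By the Cutting Lemma its modulus lies between $e^{-CwL}$ and $e^{CwL}$, so polynomially many digits suffice. Thus $Z$ can be evaluated on $\Omega$, in polynomial time, to any prescribed inverse-polynomial relative error.

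The number $\beta(E)$ minimizes $\beta E+\log Z(\beta)$ on $[-B,B]$. By Eq. (15), this function has second derivative between $1$ and $N^2$. A grid search of polynomial size therefore finds $\beta(E)$ to any inverse-polynomial accuracy. The same bound shows that $\beta(E)$ is $1$-Lipschitz.

It remains to evaluate $\int_I\rho$ as a double integral over $E$ and $t$. By Eq. (14), the logarithm of the integrand has derivatives bounded by $N^2$ in $E$, $\beta$ and $t$. By the last bound in Eq. (15), cancellation costs at most a factor $2$. Since $|I|\le2NL$, a Riemann sum of polynomial size has relative error at most $N^{-k}/2$. Equation (3) completes the proof. ∎

## VII. Examples.

*Wishart terms.—* Let $H_l=A_l^*A_l$. Here $A_l$ has $d^2$ columns, any fixed positive number of rows, and independent real or complex standard Gaussian entries. This ensemble is admissible for every $B$.

Indeed, (A1) holds because $\|H_l\|\le\operatorname{Tr}H_l$, which has a gamma distribution. Condition (A2) holds because every neighborhood of $0$ has positive probability.

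For (A3), recall that the nonzero eigenvalues are independent of the eigenvectors. Their joint density is proportional to

$$\prod_i\lambda_i^{a}e^{-b\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^{p},$$

with fixed $a>-1$, $b>0$ and $p\in\{1,2\}$. For large $h$ this density is at least $e^{-Ch}$ on the box

$$\lambda_1\in[h,h+1],\qquad\lambda_i\in[2i,2i+1]\quad(i\ge2).$$

So the uniform law on this box is a mixture component of weight at least $e^{-Ch}$. Take $s=\lambda_1$, and let $P$ project onto its eigenvector.

*Any bounded chain with Wishart noise.—* Let $H_l=H_l^0+\varepsilon A_l^*A_l$. The $H_l^0$ are arbitrary fixed Hermitian terms of norm at most $1$, and $\varepsilon>0$ is fixed. Take $A_l$ square and complex; real $A_l$ will do if the $H^0_l$ are real.

Conditions (A1) and (A3) follow as before, with $s=\varepsilon\lambda_1$ and with $H_l^0$ absorbed into $R$. The density of $\varepsilon A_l^*A_l$ is continuous and positive on positive definite matrices. So it has uniformly positive mass in any fixed small ball about $2-H_l^0$, which gives (A2) for every $B$.

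In particular, noise of any fixed strength turns the hard chains of Sec. II into chains whose eigenvalues in the thermal range can be counted efficiently.

*Random potentials at high temperature.—* Let $H_l=H_l^0+\varepsilon v_lP_l$, with $H_l^0$ and $\varepsilon$ as above. Here $P_l\ne0,1$ is a fixed projection on site $l$, and the $v_l$ are independent with density $e^{-|v|}/2$. Conditions (A1) and (A3) are immediate, and (A2) holds for $B=1/80$. This includes the Heisenberg chain in arbitrarily weak Laplace-distributed random fields, in that temperature range.

## VIII. Accuracy from more moments, and thin shells.

Isotropic entanglement uses four moments. For long admissible chains, each further moment gains almost a factor $N^{-1/2}$, provided the moments are taken in the Gibbs state of the energy in question.

**(Moments Corollary)** *Fix an admissible ensemble and $n\ge2$. Define $\rho_n$ like $\rho$, but with the series in Eq. (14) cut off after $k_n$. With probability at least $1-\eta$, every interval $I\subset\mathcal E$ with $|I|\ge\eta$ satisfies*

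$$\mathcal N(I)=\big(1+O_n(N^{-(n-1)/2+(2n+3)\kappa})\big)\int_I\rho_n .$$

*Proof.* For $|t|\le t_0$, the omitted terms of Eq. (14) sum to $O(NL\delta^{-n}t_0^{n+1})$. Apply the last bound of Eq. (15), and then Eq. (3). ∎

The operator $O$ in Eq. (5) gives equivalence of ensembles, with no special choice of the energy and no spatial averaging.

**(Thin Shell Corollary)** *For an admissible ensemble, the following holds with probability at least $1-\eta$. For every interval $I\subset\mathcal E$ with $\eta\le|I|\le1$, every $E\in I$, and every operator $O$ on at most $\log N$ consecutive sites,*

$$\left|\frac{\operatorname{Tr}\big(O\,1_I(H)\big)}{\mathcal N(I)}-\langle O\rangle_{\beta(E)}\right|\le CN^{-1/2+3\kappa}\,\|O\|.$$

*Proof.* We work on the event of Sec. VI. By linearity we may assume $0\le O\le1$. Put $o(z)=\operatorname{Tr}(Oe^{-zH})/Z(z)$.

Apply the Cutting Lemma to $-zH+vO$, for $z\in\Omega$ and $|v|\le1/40$. Use as links only the weak bonds that do not lie inside the interval supporting $O$. Then $O$ lies in one block, of at most $3L$ bonds. By part 3, varying $v$ from $0$ changes $\log|\operatorname{Tr}e^{-zH+vO}|$ by at most $4$.

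The derivative of $\log\operatorname{Tr}e^{-zH+vO}$ at $v=0$ is $o(z)$. So Borel–Carathéodory gives $|o|\le C$ on $\Omega$. By Cauchy's estimate, $|o'|\le C/\delta$ within distance $\delta/2$ of $[-B,B]$.

Now weight each eigenvalue in $\mu$ by the expectation of $O$ in its eigenvector. This gives a positive measure $\mu_O$. Its Fourier transform is $\chi(t)\,o(\beta+it)$ for $|t|\le t_0$, and has modulus at most $T^{-2}$ for $t_0\le|t|\le T$. For $\Delta\le|I|\le2\Delta$, the argument of Eq. (16) gives

$$\mu_O(I-E)=|I|\,q\,\big(o(\beta)+O(t_0/\delta)\big)+O(1/T).$$

Dividing by $\mu(I-E)$ proves the bound for such intervals, since the Boltzmann weight is constant on them up to a factor $1+O(\Delta)$. A longer interval is a disjoint union of these. By Eq. (15), $\beta(E)$ varies by at most $t_0^2$ on an interval of length $1$, which changes $o$ by $O(t_0^2/\delta)$. ∎

## IX. Outlook.

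For Wishart chains, away from the spectral edges, the principle behind [1] holds in a strong form. The spectra of logarithmically short pieces determine the DOS of a single long sample at every inverse-polynomial resolution. Our results are asymptotic, and we have not optimized the constants. They make no claim about the short chains simulated in [1].

The exponential tail is essential to the proof. With Gaussian terms the strongest bonds have size only $\sqrt{\log N}$, and the lifetime $e^{ch\log h}$ falls below every power of $N$. Whether the same law holds for Gaussian or bounded disorder remains open. So do its extensions to higher dimensions, to the spectral edges, and to exponentially small windows.
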